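# The Price of Equal Weights: An L-infinity Approach to Choosing the Control Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Control (SC) weights control units unequally, while Difference-in-Differences (DID) weights them equally. We determine what equal weights cost when the researcher may choose which controls to include. The control group is read off from the SC weights of smallest $L_\infty$ norm.

Suppose the $T_0$-period paths of $J$ controls are independent draws from a log-concave distribution. With probability tending to one, every nonnegative weighting of effective size $s$ can be replaced by an unweighted group of at least $(2/e-o(1))s$ controls with the same pre-treatment trend, up to a negligible error. This holds if $s\gg(T_0\log J)^2$, or if $s\asymp J$ and $T_0=o(J)$. The constant $2/e\approx0.736$ and the condition $T_0=o(J)$ are sharp.

We then find the exact local asymptotic minimax risks of equal, nonnegative and unrestricted weights in a factor model. The model has a fixed, known number of strong factors, continuously distributed loadings, homoskedastic Gaussian errors, and a treated loading interior to the controls' convex support. With one treated unit, $J$ and $T_0$ may diverge at any relative rate. The $L_\infty$ rule applied to principal components is minimax among rules that choose a control group from demeaned pre-treatment data. For log-concave loadings, its risk is asymptotically at most $e/2$ times the minimax risk of nonnegative weights.

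## 1 Introduction

Policy evaluation with panel data rests on a comparison between a treated unit and an average of untreated units. DID uses a simple average. The SC method of Abadie et al. (2010) uses a weighted average fitted to the pre-treatment period, and Doudchenko and Imbens (2016) place both in one family.

Wang, Xing and Ye (2025) regard the two methods as competing philosophies of weighting. They propose an $L_\infty$ penalty to obtain weights that are nearly as even as those of DID and still adapt to the data. Their asymptotic theory keeps the number of controls fixed, and they leave short panels and confidence intervals open.

Their proposal raises a more basic question: how much is gained by unequal weights at all? SC does two things at once. It discards some controls, and it weights the others unequally. A DID study can do the first without the second. We separate the two operations and compute the value of the second. The $L_\infty$ norm is the right tool because minimizing it amounts to finding the largest control group with parallel pre-treatment trends.

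Our first main result requires no model for post-treatment outcomes. Let the controls' paths be independent draws from a log-concave distribution, such as a Gaussian with any serial covariance. Then all nonnegative weightings, however they were computed, can simultaneously be replaced by unweighted groups that keep a fraction $2/e-o(1)$ of the effective sample size $s$. We need $s\gg(T_0\log J)^2$, or $s\asymp J$ and $T_0=o(J)$. Some shape condition is necessary. For arbitrary bounded paths, squared imbalance plus variance can rise from order $s^{-1}$ to order $s^{-2/3}$, and no further.

Our second main result concerns estimation when the characteristics to be balanced are latent. In the Gaussian strong-factor model of Assumptions 4.3 and 4.4, each class of weights has local minimax risk

$$
\text{cost of estimating the treated loading}\;+\;\frac{\sigma^2}{J\cdot\text{depth}},
$$

where the depth measures how central the treated unit is among the controls. Only the notion of depth changes with the class. An $L_\infty$ rule attains the bound for equal weights. When the post-treatment horizon is bounded, the ordinary DID confidence interval remains valid after this selection.

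Several ingredients come from earlier work.

- Seeking the largest balanced sample is the idea of cardinality and profile matching (Zubizarreta et al., 2014; Cohn and Zubizarreta, 2022). Its weighting counterpart is the stable balancing weights of Zubizarreta (2015).
- Our linear program computes the zonoid depth of Dyckerhoff et al. (1996) and Koshevoy and Mosler (1997).
- The one-dimensional inequality behind $e/2$ is a version of the optimal tail comparisons of Pinelis (1998, 1999). We include a short proof.
- Denoising the panel before weighting follows Amjad et al. (2018). Our risk formula for unrestricted weights has the form familiar from factor-based imputation (Bai and Ng, 2021).

Existing many-control theory for SC gives consistency, error bounds and oracle properties (Ferman, 2021; Hirshberg, 2021; Liao et al., 2025). Li (2024) selects a DID control group by forward search, and Hoshino and Nakano (2026) study tests after selecting a control by its fit. Wang and Zubizarreta (2023) obtain efficiency for matching with replacement, which permits unequal weights. To our knowledge, the uniform replacement theorem and the minimax comparison of selection with weighting are new.

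Section 2 presents the method and two propositions that interpret it. Section 3 gives the algorithm, Section 4 the main theorems, and Section 5 a discussion. All proofs are in the Appendix.

## 2 Method

Unit $1$ is treated after period $T_0$, and there are $T_1$ post-treatment periods. Units $j=2,\dots,J+1$ are controls, and sums over $j$ run over the controls. The dynamic effects are $\delta_{1t}=Y_{1t}(1)-Y_{1t}(0)$, and $\bar\delta_1$ is their post-treatment average.

Let $\bar Y_j$ be the pre-treatment mean of unit $j$. Weights $\omega$ that sum to one give the estimator

$$
\widehat\delta_{1t}(\omega)=(Y_{1t}-\bar Y_1)-\sum_j\omega_j(Y_{jt}-\bar Y_j),\qquad t>T_0, \tag{1}
$$

whose post-treatment average is $\widehat\delta_1(\omega)$. We compare three nested classes of such weights:

- $\mathcal W_E$: **equal** weights $\omega^S=\mathbf 1_S/|S|$ on a nonempty group $S$, for which (1) is DID;
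- $\mathcal W_N$: **nonnegative** weights, as in SC;
- $\mathcal W_U$: **unrestricted** weights.

The effective size of $\omega$ is $s(\omega)=1/\|\omega\|_2^2$, so that $s(\omega^S)=|S|$.

### 2.1 The $L_\infty$ Control Group

Let $x_j\in\mathbb R^d$ be pre-treatment features of unit $j$, and let $X$ be the $J\times d$ matrix of control features. In the leading case $x_j$ is the demeaned pre-treatment path, so equal features mean parallel pre-treatment trends. For a target $x$, consider

$$
\min\big\{\|\omega\|_\infty:\ \omega\in\mathcal W_N,\ X^\top\omega=x\big\}. \tag{2}
$$

When $x=x_1$ can be fitted exactly, this is the small-penalty limit of the $L_\infty$ estimator of Wang et al. (2025), with the usual SC constraints imposed. Define also

$$
K(x)=\max\Big\{\sum_j\pi_j:\ \pi\in[0,1]^J,\ \sum_j\pi_j(x_j-x)=0\Big\}. \tag{3}
$$

Write $\mathcal A(x)$ for the set of affine functions $a$ with $a(x)=1$.

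**Proposition 1.** *Let $x$ lie in the convex hull of the control features, and let $\pi$ be a vertex solution of (3). Then $\pi/K(x)$ solves (2), and at most $d$ coordinates of $\pi$ lie strictly between $0$ and $1$. Moreover,*

$$
K(x)=\min_{a\in\mathcal A(x)}\sum_ja(x_j)_+ .
$$

*For any minimizing $a$, $\pi_j=1$ if $a(x_j)>0$, and $\pi_j=0$ if $a(x_j)<0$.*

Apart from at most $d$ units, the $L_\infty$ synthetic control is therefore a DID control group. It consists of the controls on one side of a hyperplane.

### 2.2 Interpretation in the Population

Let $P$ be a distribution with finite second moments that gives no mass to hyperplanes. Let $x$ be interior to the convex hull of its support.

**Definition 1.** With $V\sim P$, the depths of $x$ for the three classes are

$$
D_E=\min_{a\in\mathcal A(x)}\mathbb E\,a(V)_+,\qquad
D_N=\min_{a\in\mathcal A(x)}\mathbb E\,a(V)_+^2,\qquad
D_U=\min_{a\in\mathcal A(x)}\mathbb E\,a(V)^2 .
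$$

The zonoid depth $D_E$ is the largest share of the population that has mean $x$. The other two are the largest effective shares attainable by nonnegative and by unrestricted weighting.

**Definition 2.** Let $\xi\in[-1/2,1)$. We say $P$ has **tail slope at most $\xi$** if, for every $\theta\ne0$, the mean excess $m(q)=\mathbb E[\theta^\top V-q\mid\theta^\top V>q]$ satisfies $m(q')-m(q)\le\xi(q'-q)$ for all $q<q'$ at which it is defined.

Put $\kappa(\xi)=2(1-\xi)^{1/\xi}$, with $\kappa(0)=2/e$.

**Proposition 2.** *If $P$ has tail slope at most $\xi$, then in every dimension and at every interior target,*

$$
\kappa(\xi)\,D_N\le D_E\le D_N .
$$

*For each $\xi$, the lower bound is attained by a generalized Pareto distribution.*

| Distribution of the controls | $\xi$ | Lower bound on $D_E/D_N$ |
|---|---|---|
| Uniform on an interval | $-1/2$ | $8/9$ |
| Uniform on a convex body in $\mathbb R^d$ | $-1/(d+1)$ | $2\{(d+1)/(d+2)\}^{d+1}$ |
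| Any log-concave density | $0$ | $2/e$ |
| Multivariate $t_\nu$, $\nu>2$ | $1/(\nu-1)$ | $2\{(\nu-2)/(\nu-1)\}^{\nu-1}$ |

**Illustrative Example 1.** Let $V$ be standard exponential and $x=2$. The best nonnegative weights are proportional to $V$ and have effective share $1/2$. The best control group is $\{V>1\}$, with share $1/e$. Here the $L_\infty$ solution uses fewer units than the optimal weighting, so evenness and denseness are different properties.

**Illustrative Example 2.** For Gaussian $P$, the depths depend only on the Mahalanobis distance of $x$ from the mean. At distance one, $(D_E,D_N,D_U)\approx(0.38,0.46,0.50)$.

## 3 Implementation

The procedure requires one linear program and no penalty parameter.

**Algorithm 1 (DID with the $L_\infty$ control group).**

1. Form the features in one of two ways.
   - *Paths:* set $x_j=(Y_{jt}-\bar Y_j)_{t<T_0}$, so that $d=T_0-1$.
   - *Principal components:* remove row and column means from the $T_0\times J$ control matrix. Let $\widehat U$ hold its first $r$ left singular vectors, and set $x_j=\widehat U^\top(Y_{j1},\dots,Y_{jT_0})^\top$.
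2. Take the target $x=x_1$. To replace a given weighting $\omega$, take $x=X^\top\omega$ instead.
3. Find a vertex solution $\pi$ of (3).
4. Put each control $j$ in $\widehat S$ independently with probability $\pi_j$. If $\widehat S$ is empty, use all controls.
5. Compute (1) with equal weights on $\widehat S$.

Step 4 involves at most $d$ coin flips. We write $\mathbb E^*$ for expectation over them.

## 4 Theoretical Results

### 4.1 Asymptotic Results for the Weights

**Assumption 4.1.** The control features are independent draws from a log-concave density on $\mathbb R^d$. The density and $d$ may vary as $J\to\infty$.

**Assumption 4.2.** The sequence $s_0\le J$ satisfies one of the following:

- (A) $(d\log J)^2=o(s_0)$;
- (B) $\liminf s_0/J>0$ and $d=o(J)$.

Assumption 4.1 places no bounds on the covariance matrix. It covers Gaussian autoregressions and random walks. It also covers factor models with any number of nonrandom factors, when loadings and errors are independent and log-concave.

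**Theorem 3 (Replacing weights by a control group).** *Under Assumptions 4.1 and 4.2, let $\Omega=\{\omega\in\mathcal W_N:s(\omega)\ge s_0\}$. Let $\widehat S_\omega$ be the group that Steps 3 and 4 select for the target $X^\top\omega$, and let $\bar x_\omega$ be its average feature vector.*

*(a) For every $\epsilon>0$, with probability tending to one,*

$$
|\widehat S_\omega|\ge(2/e-\epsilon)\,s(\omega)\qquad\text{for all }\omega\in\Omega\text{ and all coin flips.}
$$

*(b) For any sequence of nonrandom, nonzero matrices $B$ with $d$ columns,*

$$
\sup_{\omega\in\Omega}\ \frac{\mathbb E^*\|B(\bar x_\omega-X^\top\omega)\|_2^2}{\operatorname{tr}\operatorname{Var}(Bx_2)/s(\omega)}\xrightarrow{\ p\ }0 .
$$

The denominator in (b) is the sampling variance of an average of $s(\omega)$ controls. The group thus reproduces the weighted path to within a vanishing fraction of a standard error. Since the result is uniform, $\omega$ may depend on the data in any way.

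**Proposition 4 (Sharpness).**

*(a) For $d=1$ and standard exponential features, there are weights $\omega\in\mathcal W_N$ with $s(\omega)/J\to_p1/2$ and the following property. Any groups $S$ with $X^\top(\omega^S-\omega)\to_p0$ satisfy $|S|\le(2/e+o_p(1))s(\omega)$.*

*(b) For standard Gaussian features with $\liminf d/J>0$ and $J$ even, there are $c>0$ and $\omega\in\mathcal W_N$ with $s(\omega)=4J/5$ such that, with probability tending to one,*

$$
\min_S\|X^\top(\omega^S-\omega)\|_2^2\ge c\,d/s(\omega).
$$

Without a shape condition, the price of equal weights is no longer a constant factor.

**Proposition 5 (Arbitrary panels).** *In any dimension, if $\|x_j\|_2\le1$ for all controls, then every $\omega\in\mathcal W_N$ satisfies*

$$
\min_S\Big\{\|X^\top(\omega^S-\omega)\|_2^2+\frac1{|S|}\Big\}\le67\,s(\omega)^{-2/3}.
$$

*For $J=n^3$ with $n\ge2$ and $d=1$, there are such features and weights with $s(\omega)\ge J/2$ for which the left side is at least $J^{-2/3}/4$.*

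### 4.2 Asymptotic Results for the Treatment Effects

First suppose that the observed features predict the untreated outcome linearly, as in an autoregressive model. Let $Z_j$ be the average untreated post-treatment outcome of unit $j$ minus $\bar Y_j$.

**Corollary 6.** *Let Assumptions 4.1 and 4.2 hold, and let $Z_j=b_0+b^\top x_j+u_j$ for all units, with $\operatorname{Var}(b^\top x_2)=O(\sigma^2)$. Given all features, suppose the $u_j$ are centered and uncorrelated, with variance $\sigma^2$ for the controls and $\sigma_1^2$ for unit $1$. Then, for any $\omega\in\Omega$ computed from the features, the conditional mean squared errors for $\bar\delta_1$ satisfy*

$$
\operatorname{MSE}(\text{DID on }\widehat S_\omega)\le(e/2+o_p(1))\operatorname{MSE}(\omega).
$$

We now turn to latent confounding. The treated series may be an average of $N\ge1$ treated units.

**Assumption 4.3.** The untreated outcomes are

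$$
Y_{jt}(0)=\mu_j+\gamma_t+\lambda_j^\top F_t+\epsilon_{jt},
$$

with a fixed, known number $r$ of factors, and the following hold.

1. The effects $\mu_j,\gamma_t$ and the factors are nonrandom. The $T_0\times r$ pre-treatment factor matrix $F$ has centered columns. The eigenvalues of $F^\top F/T_0$ and of $\Psi=T_1^{-1}\sum_{t>T_0}F_tF_t^\top$ are bounded away from $0$ and $\infty$.
2. The control loadings are independent draws from a fixed $P$ with finite second moments. The projections of $P$ on unit vectors have uniformly bounded densities.
3. The errors are independent centered Gaussians, independent of the loadings. Their variance is a fixed $\sigma^2>0$ for the controls and $\sigma^2/N$ for unit $1$.
4. The treated loading lies in $\mathcal B=\{\lambda:\|\lambda-\lambda^0\|_2\le h\}$. Here $\lambda^0$ is a fixed interior point of the convex hull of the support of $P$, $h\to0$, and $h\sqrt{T_0}\to\infty$.

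**Assumption 4.4.** $J,T_0\to\infty$ and $\min(J,NT_0)=o(T_0^2/\log^2T_0)$.

For bounded $N$, Assumption 4.4 does not restrict the relative growth of $J$ and $T_0$.

A *rule* is a possibly randomized function of the demeaned pre-treatment outcomes $Y_{jt}-\bar Y_j$. Let $\Lambda$ be the matrix of control loadings, and write $\|v\|_\Psi^2=v^\top\Psi v$. Given the loadings and a rule's inputs, the mean of $T_1^{-1}\sum_{t>T_0}(\widehat\delta_{1t}-\delta_{1t})^2$ is $(1+T_0^{-1})\sigma^2/N+L(\omega)$, where

$$
L(\omega)=\|\Lambda^\top\omega-\lambda_1\|_\Psi^2+(1+T_0^{-1})\,\sigma^2\|\omega\|_2^2 .
$$

The loss $L$ is the part that the weights can affect. For $\ell\in\{E,N,U\}$, let $D_\ell$ be the depth of $\lambda^0$ in $P$, and set

$$
R_\ell=\frac{\sigma^2}{N}\operatorname{tr}\{\Psi(F^\top F)^{-1}\}+\frac{\sigma^2}{JD_\ell}. \tag{4}
$$

We use the truncated loss customary in local asymptotic minimax theory.

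**Theorem 7 (Minimax risk of each weighting scheme).** *Let Assumptions 4.3 and 4.4 hold, and let $\ell\in\{E,N,U\}$.*

*(a) Every rule $\omega$ with values in $\mathcal W_\ell$ satisfies*

$$
\lim_{M\to\infty}\ \liminf_{J,T_0\to\infty}\ \sup_{\lambda_1\in\mathcal B}\mathbb E\min\{L(\omega)/R_\ell,\,M\}\ge1 .
$$

*(b) Use the principal-component features. For $\ell=E$, let $\widehat\omega$ be the equal weights from Algorithm 1 with target $x_1$. For $\ell=N,U$, let $\widehat\omega$ minimize $\|\omega\|_2$ over $\mathcal W_\ell$ subject to $X^\top\omega=x_1$, with uniform weights if this is infeasible. Then, for every $M$,*

$$
\limsup_{J,T_0\to\infty}\ \sup_{\lambda_1\in\mathcal B}\mathbb E\min\{L(\widehat\omega)/R_\ell,\,M\}\le1 .
$$

*(c) If $P$ has tail slope at most $\xi$, then $R_N\le R_E\le R_N/\kappa(\xi)$. In particular, $R_E\le(e/2)R_N$ for log-concave loadings. These constants cannot be improved.*

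Part (a) with $\ell=E$ covers forward selection and exhaustive search over all control groups. With $\ell=N$, it covers SC with an intercept and all its penalized versions on the simplex. In this minimax sense, the linear program is as good as any search over groups, and for log-concave loadings no such SC estimator improves on it by more than the factor $e/2$.

**Corollary 8.** *Under Assumptions 4.3 and 4.4 with bounded $T_1$, the group $\widehat S$ in Theorem 7(b) satisfies $|\widehat S|/J\to_pD_E$ and*

$$
\frac{\widehat\delta_1-\bar\delta_1}{\sigma\sqrt{(N^{-1}+|\widehat S|^{-1})(T_0^{-1}+T_1^{-1})}}\xrightarrow{\ d\ }\mathcal N(0,1).
$$

The denominator is the textbook DID standard error, and $\sigma$ may be replaced by any consistent estimator. For log-concave loadings, it is asymptotically at most $\sqrt{e/2}\approx1.17$ times the corresponding standard error under the optimal nonnegative weights.

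## 5 Discussion

For log-concave controls in the settings above, most of the precision of synthetic control can be obtained by selection alone. The researcher can report a list of controls and run ordinary DID, while keeping asymptotically at least a fraction $2/e$ of the effective sample. Both $K(X^\top\omega)$ and $s(\omega)$ are observable, so the actual loss can be computed in any application.

The guarantees have limits.

- Theorem 3 balances linear functions of the features. It does not cover weightings whose effective size is comparable to $d$.
- The risk comparisons assume equal error variances across controls. Inverse-variance weighting may bring further gains otherwise.
- Theorem 7 excludes weak factors and treated loadings on the boundary of the support.
- Rare but essential types of control can make unequal weights much more valuable, as in Proposition 5.

We do not know whether condition (A) can be weakened to $s_0\gg d$, up to logarithms. We have not studied finite-sample performance by simulation.

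## Appendix

The constants $c,C>0$ may change from line to line.

### A Proofs for Section 2

**Proof of Proposition 1.** If $\omega$ is feasible in (2), then $\omega/\|\omega\|_\infty$ is feasible in (3). Hence $\|\omega\|_\infty\ge1/K(x)$, and $\pi/K(x)$ attains this bound. Since (3) has $d$ equality constraints, a vertex has at most $d$ fractional coordinates.

The Lagrangian of (3) is $\sum_j\pi_j\{1+\theta^\top(x_j-x)\}$. Maximize it over $[0,1]^J$. Linear programming duality and complementary slackness give the remaining claims. ∎

**Lemma A.1.** *Let a scalar $y$ have tail slope at most $\xi$, with $\mathbb P(y>0)=\mathbb Ey_+=p>0$. Then*

$$
\mathbb E(y+1)_+^2\le4p/\kappa(\xi).
$$

*If $\xi=0$, then also $\mathbb P(y>u)\le pe^{1-u}$ for all real $u$.*

*Proof.* Let $G(u)=\mathbb E(y-u)_+$. Where $G>0$, we have $(\log G)'=-1/m$, and $m(0)=1$. By assumption, $m(u)\le1+\xi u$ for $u\ge0$, and $m(u)\ge1+\xi u>0$ for $-1\le u\le0$. Integrating from $0$ in either direction gives

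$$
G(u)\le p\,(1+\xi u)_+^{-1/\xi},\qquad u\ge-1 .
$$

For $\xi=0$ the bound reads $G(u)\le pe^{-u}$ and holds for all $u$. Therefore

$$
\mathbb E(y+1)_+^2=2\int_{-1}^\infty G(u)\,du\le2p(1-\xi)^{-1/\xi}=4p/\kappa(\xi).
$$

The last claim follows from $\mathbb P(y>u)\le G(u-1)$. ∎

**Proof of Proposition 2.** Write $a(v)=1+\theta^\top(v-x)$. Since $x$ is interior,

$$
\inf_{\|\theta\|_2=1}\mathbb E\{\theta^\top(V-x)\}_+>0 .
$$

The three objectives in Definition 1 are therefore convex and coercive in $\theta$, and their minima are attained and positive.

Let $a$ attain $D_E$, and put $H=\{a(V)>0\}$. Hyperplanes have no mass, so the objective is differentiable and $\mathbb E[(V-x)\mathbf 1_H]=0$. Thus $\mathbb E[b(V)\mathbf 1_H]=\mathbb P(H)$ for every $b\in\mathcal A(x)$. Taking $b=a$ shows that $D_E=\mathbb P(H)$. For general $b$, the Cauchy–Schwarz inequality gives $\mathbb P(H)\le\mathbb Eb(V)_+^2$, so $D_E\le D_N$.

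If $a$ is constant, then $D_E=D_N=1$. Otherwise Lemma A.1 applies to $y=a(V)$ with $p=D_E$. Since $(a+1)/2\in\mathcal A(x)$,

$$
D_N\le\tfrac14\mathbb E(y+1)_+^2\le D_E/\kappa(\xi).
$$

We next verify the table. Let $\bar H$ be the survival function of a projection and $\varrho$ its hazard at $q$, so that $m'(q)=\varrho\,m(q)-1$. By Borell (1975), on the set where $\bar H>0$:

- $\log\bar H$ is concave for log-concave laws;
- $\bar H^{1/d}$ is concave for uniform laws on convex bodies;
- $\bar H^{-1/\nu}$ is convex for $t_\nu$.

The tangent at $q$ bounds $\bar H(q+u)/\bar H(q)$ by $e^{-\varrho u}$, $(1-\varrho u/d)_+^d$ and $(1+\varrho u/\nu)^{-\nu}$, respectively. Integrating over $u>0$ gives the listed values of $\xi$.

For sharpness, take $x=1$ and let $V\ge-1$ have

$$
\mathbb P(V>u)=\Big(\frac{1+\xi u}{1-\xi}\Big)_+^{-1-1/\xi},
$$

read as $e^{-u-1}$ when $\xi=0$. Its mean excess is $1+\xi u$ on the support. Its density is nonincreasing, so $-V$ has a concave survival function up to its right endpoint, and hence mean excess slope at most $-1/2\le\xi$.

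We have $\mathbb E[V\mid V>0]=1$ and $\mathbb E(V+1)^2=2\,\mathbb E(V+1)=2(1-\xi)$. These are the first-order conditions for $a(v)=v$ to attain $D_E$ and for $(v+1)/2$ to attain $D_N$. So $D_E=(1-\xi)^{1+1/\xi}$ and $D_N=(1-\xi)/2$, whose ratio is $\kappa(\xi)$. ∎

### B Proofs for Section 4.1 and Corollary 6

We use three standard facts.

1. A centered log-concave variable $z$ of variance one has density at most $1$, and $\mathbb P(|z|>u)\le Ce^{-cu}$ (Lovász and Vempala, 2007).
2. For independent copies of an isotropic log-concave vector, $d=o(J)$ implies $\|X^\top X/J-I\|_{\rm op}\to_p0$ (Adamczak et al., 2010).
3. For independent copies $W_j$ of $W\ge0$, we have $\mathbb P(\sum_jW_j\le J\,\mathbb EW-t)\le\exp\{-t^2/(2J\,\mathbb EW^2)\}$.

**Proof of Theorem 3(a).** Program (3) is affine invariant, so we may take the features to be centered and isotropic. Both cases of Assumption 4.2 give $d=o(s_0)$. By Fact 2, $\|X\|_{\rm op}\le2\sqrt J$ with probability tending to one.

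*Step 1: reduction to support functions.* Fix $\eta\in(0,1/12)$. Constants may depend on $\eta$. For integers $k$ with $s_0/4\le k\le2(1-6\eta)J/e$, define

$$
V_k=\{v\in\mathcal W_N:\|v\|_\infty\le1/k\},\qquad
W_k=\Big\{\omega\in\mathcal W_N:\|\omega\|_2^2\le\frac{2(1-6\eta)}{ek}\Big\},
$$

$$
g_k(z)=\max_{v\in V_k}v^\top z-\max_{\omega\in W_k}\omega^\top z .
$$

Suppose that $g_k(X\theta)\ge0$ for all such $k$ and all unit vectors $\theta$. The separation theorem then gives $X^\top W_k\subset X^\top V_k$.

For $\omega\in\Omega$, take $k=\lfloor2(1-6\eta)s(\omega)/e\rfloor$, which is in the stated range for large $J$. Then $\omega\in W_k$, so $K(X^\top\omega)\ge k$. Proposition 1 gives $|\widehat S_\omega|\ge k-d$. Since $\eta$ is arbitrary and $d=o(s_0)$, this proves (a). It remains to show that $g_k(X\theta)\ge0$.

*Step 2: one direction.* Fix $k$ and $\theta$, and put $p=k/\{(1-\eta)J\}\le2/e$. Let $q$ be the upper $p$-quantile of $z_j=\theta^\top x_j$, let $m$ be the mean excess at $q$, and set $y_j=(z_j-q)/m$. The density bound gives $pm\ge\int_0^p(p-u)\,du$, so $m\ge p/2$. Lemma A.1 applies to $y_j$ with $\xi=0$. Consider the events

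$$
\big|\#\{j:y_j>0\}-Jp\big|\le\eta Jp,\qquad\sum_j(y_j)_+\ge(1-\eta)Jp, \tag{5}
$$

$$
\sum_j(y_j+1)_+^2\le(1+\eta)\,2eJp. \tag{6}
$$

Under (5), equal weights on $\{j:y_j>0\}$ belong to $V_k$ and give $v^\top y\ge(1-\eta)/(1+\eta)\ge1-2\eta$. Under (6), every $\omega\in W_k$ satisfies

$$
\omega^\top y\le-1+\|\omega\|_2\Big\{\sum_j(y_j+1)_+^2\Big\}^{1/2}
\le-1+2\sqrt{\frac{(1-6\eta)(1+\eta)}{1-\eta}}\le1-4\eta .
$$

All weights sum to one, so $g_k(X\theta)=m\,g_k(y)\ge2\eta m\ge\eta k/J$.

*Step 3: a net.* Every vector in $V_k\cup W_k$ has norm at most $k^{-1/2}$. Hence $\theta\mapsto g_k(X\theta)$ is Lipschitz with constant $4\sqrt{J/k}$. It suffices to verify (5) and (6) on a net of the sphere with mesh $(\eta/4)(k/J)^{3/2}$. The number $Q$ of pairs $(k,\theta)$ then satisfies

$$
\log Q\le\log J+Cd\log(CJ/s_0)=o(s_0).
$$

We have $\mathbb E(y_j)_+^2\le2ep$. By Chernoff's inequality and Fact 3, (5) fails for a given pair with probability at most $Ce^{-cs_0}$. So (5) holds for all pairs with probability tending to one.

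*Step 4: event (6) under (A).* Let $A=C_1d\log J$ with $C_1$ large. By the tail bound in Lemma A.1, the probability that $y_j+1>A$ for some $j$ and some pair is at most $QJe^{2-A}\to0$.

Put $W_j=\min\{(y_j+1)_+,A\}^2$ and $t=1/(2A)$. Then $tW_j\le(y_j+1)_+/2$, and the same tail bound gives $\mathbb E[W_j^2e^{tW_j}]\le Cp$. Hence $\mathbb Ee^{tW_j}\le\exp(2ept+Cpt^2)$. For large $J$,

$$
\mathbb P\Big(\sum_jW_j>(1+\eta)2eJp\Big)\le\exp\{-Jp(2e\eta t-Ct^2)\}\le e^{-cs_0/A}.
$$

Under (A), $\log Q=o(s_0/A)$, so a union bound applies.

*Step 5: event (6) under (B).* Now $p$ is bounded away from $0$ and $1$, so $q$ and $1/m$ are bounded. Thus $y_j+1$ is an affine function of $\theta^\top x_j$ with bounded coefficients. The sample mean of the features has norm $O_p(\sqrt{d/J})$. Together with Fact 2, this gives, uniformly over pairs,

$$
\sum_j(y_j+1)^2=J\,\mathbb E(y_2+1)^2+o_p(J).
$$

By Facts 1 and 3, except with probability $Qe^{-cJ}\to0$, all pairs also satisfy

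$$
\sum_j(y_j+1)_-^2\ge J\,\mathbb E(y_2+1)_-^2-\eta Jp .
$$

Subtracting gives $\sum_j(y_j+1)_+^2\le(2e+\eta)Jp+o_p(J)$. This implies (6) with probability tending to one. ∎

**Proof of Theorem 3(b).** Work on the event that $K\ge s(\omega)/2\ge2d$ for all $\omega\in\Omega$, where $K=K(X^\top\omega)$. Its probability tends to one by the proof of (a).

For a row $b^\top$ of $B$, put $z_j=b^\top(x_j-\mathbb Ex_j)$ and $\bar z=\sum_j\pi_jz_j/K$. Let $A_b$ be the sum of the $d$ largest values of $z_j^2$. Since $\pi_j/K\le1/d$, Jensen's inequality gives $\bar z^2\le A_b/d$.

Over the coin flips, $\sum_{j\in\widehat S_\omega}(z_j-\bar z)$ has mean zero. Its variance is at most

$$
\tfrac14\sum_{j:\,0<\pi_j<1}(z_j-\bar z)^2\le A_b .
$$

Also $|\widehat S_\omega|\ge K-d\ge s(\omega)/4$. Hence, for all $\omega\in\Omega$,

$$
s(\omega)\,\mathbb E^*\{b^\top(\bar x_\omega-X^\top\omega)\}^2\le16A_b/s_0 .
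$$

For any $u$, we have $A_b\le du^2+\sum_j(z_j^2-u^2)_+$. Taking $u=C\log(eJ/d)\operatorname{sd}(z_2)$ and using Fact 1 gives

$$
\mathbb EA_b\le Cd\log^2(eJ/d)\operatorname{Var}(z_2).
$$

Under either (A) or (B), $d\log^2(eJ/d)=o(s_0)$. Sum over the rows of $B$ and apply Markov's inequality. ∎

**Proof of Proposition 4.** (a) Take $\omega_j\propto x_j$. Then $s(\omega)/J\to_p1/2$ and $X^\top\omega\to_p2$. Every group satisfies

$$
|S|\,(X^\top\omega^S-1)\le\sum_j(x_j-1)_+=(1+o_p(1))J/e ,
$$

which gives the claim.

(b) Give half the controls weight $3/(2J)$ and the others weight $1/(2J)$. For any $S$, one of these two values is at distance at least $1/(2J)$ from both $0$ and $1/|S|$. So $\|\omega^S-\omega\|_2^2\ge1/(8J)$.

The ratio $\|X^\top(\omega^S-\omega)\|_2^2/\|\omega^S-\omega\|_2^2$ is $\chi^2_d$. It is at most $ud$ with probability at most $(eu)^{d/2}$. For a small constant $u$, a union bound over the $2^J$ groups completes the proof. ∎

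**Proof of Proposition 5.** Write $s=s(\omega)$ and $k=s^{2/3}\le J$. If $k\le8$, any singleton suffices, so assume $k>8$.

The weight in excess of $1/k$ is $\sum_j(\omega_j-1/k)_+\le k/(4s)$. Redistribute it to obtain $v\in\mathcal W_N$ with $\|v\|_\infty\le1/k$ and $\|X^\top(v-\omega)\|_2\le k/(2s)$.

Include each $j$ in $S$ independently with probability $kv_j$. Then $\mathbb P(|S|<k/2)\le4/k<1/2$, and

$$
\mathbb E\Big\|\sum_{j\in S}(x_j-X^\top v)\Big\|_2^2\le4k .
$$

By Markov's inequality, some $S$ has both $|S|\ge k/2$ and $\|X^\top(\omega^S-v)\|_2^2\le32/k$. Its criterion is at most $66/k+k^2/(2s^2)\le67s^{-2/3}$.

For the lower bound, give $n$ controls feature $1$ and weight $n^{-2}$ each. Give the others feature $0$ and equal shares of the remaining weight. Then $X^\top\omega=1/n$ and $\|\omega\|_2^2\le2/n^3$. If $|S|\ge2n^2$, the group mean is at most $1/(2n)$, so the squared imbalance is at least $1/(4n^2)$. Otherwise $1/|S|>1/(2n^2)$. ∎

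**Proof of Corollary 6.** Put $\beta=b^\top(x_1-X^\top\omega)$ and $\rho=b^\top(X^\top\omega-\bar x_\omega)$. The mean squared errors of the weighted and DID estimators are, respectively,

$$
\beta^2+\sigma_1^2+\sigma^2/s(\omega)\qquad\text{and}\qquad
\mathbb E^*\big[(\beta+\rho)^2+\sigma_1^2+\sigma^2/|\widehat S_\omega|\big].
$$

Theorem 3(b) gives $\mathbb E^*\rho^2=o_p(1)\,\sigma^2/s(\omega)$. By Cauchy–Schwarz, the cross term is $o_p(1)\{\beta^2+\sigma^2/s(\omega)\}$. Theorem 3(a) bounds the last term. ∎

### C Proofs of Theorem 7 and Corollary 8

Write $T=T_0$ and $F^+=(F^\top F)^{-1}F^\top$. Let $\epsilon_j$ be the pre-treatment error vector of unit $j$, and let $\mathcal E$ be the $T\times J$ matrix of control errors. Set $\phi_E(u)=u_+$, $\phi_N(u)=u_+^2$ and $\phi_U(u)=u^2$.

The first term of (4) equals $\mathbb E\|F^+\epsilon_1\|_\Psi^2$. Moreover,

$$
R_\ell\asymp\frac1{NT}+\frac1J\to0,\qquad\frac{\log T}{T}=o(R_\ell^{1/2}). \tag{7}
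$$

**Proof of Theorem 7(a).** Let $a\in\mathcal A(\lambda^0)$ attain $D_\ell$. Since the weights sum to one, $a(\Lambda^\top\omega)=\sum_j\omega_ja(\lambda_j)$. Hence

$$
a(\Lambda^\top\omega)\le\|\omega\|_2^2\sum_j\phi_E(a(\lambda_j))\quad\text{on }\mathcal W_E,
$$

$$
a(\Lambda^\top\omega)\le\|\omega\|_2\Big\{\sum_j\phi_\ell(a(\lambda_j))\Big\}^{1/2}\quad\text{on }\mathcal W_\ell,\quad\ell=N,U.
$$

Fix $M>2$. On the event $L(\omega)\le MR_\ell$, we have $a(\Lambda^\top\omega)=1+o(1)$ uniformly over $\lambda_1\in\mathcal B$. The law of large numbers then gives $\|\omega\|_2^2\ge(1-o_p(1))/(JD_\ell)$.

Put $\tau=\sigma^2/(JD_\ell R_\ell)\in(0,1)$. Whether or not that event occurs,

$$
\min\Big\{\frac{L(\omega)}{R_\ell},M\Big\}\ge\min\Big\{\frac{\|\Lambda^\top\omega-\lambda_1\|_\Psi^2}{R_\ell},M-1\Big\}+\tau-o_p(1). \tag{8}
$$

The $o_p(1)$ term can be taken in $[0,1]$ and to depend only on $\Lambda$.

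Now regard $\Lambda^\top\omega$ as an estimator of $\lambda_1$. Reveal $\Lambda$, $F$, the fixed effects and all control outcomes. A sufficient statistic for $\lambda_1$ is then $\lambda_1+F^+\epsilon_1\sim\mathcal N(\lambda_1,\Sigma)$, where $\Sigma=(\sigma^2/N)(F^\top F)^{-1}$.

Use the prior $\mathcal N(\lambda^0,g\Sigma)$ with $g\to\infty$ and $g=o(Th^2)$. Its mass outside $\mathcal B$ tends to zero. The posterior is Gaussian with covariance $g\Sigma/(1+g)$. By Anderson's lemma, the posterior mean minimizes the expected truncated quadratic loss. The Bayes risk of the first term on the right of (8) is therefore at least

$$
\mathbb E\min\Big\{\frac g{1+g}\,\frac{\|F^+\epsilon_1\|_\Psi^2}{R_\ell},\,M-1\Big\}\ge1-\tau-o(1)-\frac3{M-1}.
$$

Here we used that $\|F^+\epsilon_1\|_\Psi^2/R_\ell$ has mean $1-\tau$ and second moment at most $3$. The loss is bounded, so restricting the prior to $\mathcal B$ changes the bound by $o(1)$. Combine this with (8) and let $M\to\infty$. ∎

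**Proof of Theorem 7(b).** Fix any sequence $\lambda_1\in\mathcal B$. We show that

$$
J\|\widehat\omega\|_2^2\to_p1/D_\ell,\qquad
\Lambda^\top\widehat\omega-\lambda_1=F^+\epsilon_1+o_p(R_\ell^{1/2}). \tag{9}
$$

It follows that $L(\widehat\omega)=\|F^+\epsilon_1\|_\Psi^2+\sigma^2/(JD_\ell)+o_p(R_\ell)$. The first two terms have total mean $R_\ell$, which proves (b).

*Step 1: the features estimate the loadings.* After double centering, the signal matrix has column space $\operatorname{col}(F)$. Its $r$-th singular value is at least $c\sqrt{JT}$ with probability tending to one. Also $\|\mathcal E\|_{\rm op}=O_p(\sqrt J+\sqrt T)$.

Let $U=F(F^\top F)^{-1/2}$. Wedin's (1972) theorem bounds the perturbation of the singular subspace by a constant times the ratio of this norm to that singular value. So, for some orthogonal $O$,

$$
\|\widehat U-UO\|_{\rm op}=O_p(J^{-1/2}+T^{-1/2}).
$$

Define $\Gamma=(\widehat U^\top F)^{-1}\widehat U^\top-F^+$, which vanishes when $\widehat U=UO$. Then

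$$
\|\Gamma\|_{\rm op}=O_p\{T^{-1/2}(J^{-1/2}+T^{-1/2})\},\qquad
\|\Gamma\mathcal E\|_F=O_p\{\sqrt J\,(J^{-1}+T^{-1})\}, \tag{10}
$$

where the Frobenius bound uses $\operatorname{rank}\Gamma\le r$.

Since $\widehat U^\top\mathbf 1=0$, a common invertible affine map sends every $x_j$ to

$$
\widehat\lambda_j=\lambda_j+e_j,\qquad e_j=F^+\epsilon_j+\Gamma\epsilon_j .
$$

The three programs are affine invariant, so we may use $\widehat\lambda_j$ as the features. By (10), $J^{-1}\sum_j\|e_j\|_2^2\to_p0$. Since $\Gamma$ is independent of $\epsilon_1$, we have $\Gamma\epsilon_1=o_p\{(NT)^{-1/2}\}$. In particular, $\widehat\lambda_1\to_p\lambda^0$.

*Step 2: the form of the weights.* The convex functions

$$
\theta\mapsto J^{-1}\sum_j\phi_\ell\big(1+\theta^\top(\widehat\lambda_j-\widehat\lambda_1)\big)
$$

converge pointwise in probability to the coercive objective in Definition 1. By convexity, the convergence is uniform on compact sets. Hence the minimizers are $O_p(1)$, and the minimum $\widehat D_\ell$ converges in probability to $D_\ell$. Let $\widehat a$ be a minimizing affine function.

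For $\ell=E$, Proposition 1 gives the fractional weights $w=\pi/(J\widehat D_E)$. All but $r$ of them equal $0$ or $1/(J\widehat D_E)$.

For $\ell=N$, put $w_j=\widehat a(\widehat\lambda_j)_+/(J\widehat D_N)$. The first-order condition gives $\sum_jw_j(\widehat\lambda_j-\widehat\lambda_1)=0$. It follows that $\sum_j\widehat a(\widehat\lambda_j)_+=\sum_j\widehat a(\widehat\lambda_j)_+^2$, so $w$ sums to one and $\|w\|_2^2=1/(J\widehat D_N)$. Every feasible $\omega$ has $\sum_j\omega_j\widehat a(\widehat\lambda_j)=1$, so Cauchy–Schwarz shows that $w$ is the minimum-norm solution. For $\ell=U$, the same argument applies without positive parts.

In all three cases $J\|w\|_2^2\to_p1/D_\ell$. Put $\zeta_j=\sqrt T\,F^+\epsilon_j$. Exact balance of the $\widehat\lambda_j$ gives

$$
\Lambda^\top w-\lambda_1=F^+\epsilon_1+\Gamma\epsilon_1-\Gamma\mathcal Ew-T^{-1/2}\sum_jw_j\zeta_j. \tag{11}
$$

By Step 1 and (7), the second and third terms are $o_p(R_\ell^{1/2})$.

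*Step 3: selection on the noise is negligible.* The $\zeta_j$ are independent copies of a centered Gaussian vector with bounded covariance, and they are independent of $\Lambda$.

For a VC-type class of functions with a square-integrable envelope, sample means deviate from expectations by $O_p(J^{-1/2})$, uniformly over the class (van der Vaart and Wellner, 1996, Theorem 2.14.1). We apply this to indicators of slabs and to the mean-zero functions

$$
a(\lambda)\zeta,\qquad a(\lambda)_+\zeta,\qquad\mathbf 1\{a(\lambda)>0\}\zeta ,
$$

where $a$ ranges over affine functions with bounded coefficients.

For $\ell=N,U$, replacing $\widehat a(\widehat\lambda_j)$ by $\widehat a(\lambda_j)$ changes $\sum_jw_j\zeta_j$ by at most

$$
O_p(1)\,J^{-1}\sum_j\|e_j\|_2\|\zeta_j\|_2=O_p(T^{-1/2}+J^{-1}).
$$

Thus $\sum_jw_j\zeta_j=O_p(T^{-1/2}+J^{-1/2})$.

For $\ell=E$, we have $\pi_j=\mathbf 1\{\widehat a(\lambda_j)>0\}$ unless $\lambda_j$ is within $\|e_j\|_2$ of the hyperplane $\{\widehat a=0\}$. Let $b=C_1\sqrt{\log T/T}+J^{-1/2}$ with $C_1$ large. Each exceptional control belongs to one of three sets:

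- Controls within $b$ of the hyperplane. Their share is $O_p(b)$, by the density bound and the uniform bound for slabs.
- Controls with $\|\zeta_j\|_2>b\sqrt T/2$. Their share is $O_p(1/T)$, by the Gaussian tail bound.
- Controls with $\|\Gamma\epsilon_j\|_2>b/2$. Their share is $O_p(b^2)$, by (10).

The exceptional share is therefore $O_p(b)$. Truncating $\|\zeta_j\|_2$ at $C\sqrt{\log T}$ shows that $J^{-1}\sum\|\zeta_j\|_2$ over these controls is $O_p(b\sqrt{\log T})$.

In all three cases, the last term of (11) is thus

$$
O_p\Big(\frac{\log T}{T}+\sqrt{\frac{\log T}{JT}}\Big)=o_p(R_\ell^{1/2}).
$$

This proves (9) for $\ell=N,U$, where $\widehat\omega=w$.

*Step 4: rounding.* For $\ell=E$, the coin flips change at most $r$ coordinates of $\pi$. Hence $|\widehat S|=J\widehat D_E+O(1)$ and $\|\widehat\omega-w\|_1=O_p(1/J)$. Finite second moments imply $\max_j\|\lambda_j\|_2=o_p(\sqrt J)$. So $\Lambda^\top(\widehat\omega-w)=o_p(J^{-1/2})$, and (9) holds for $\ell=E$ as well. ∎

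**Proof of Theorem 7(c).** The inequalities follow from (4) and Proposition 2. The extremal distributions in that proposition have bounded densities and finite variances, so they satisfy Assumption 4.3. When $N=1$ and $J=o(T)$, the first term of (4) is negligible, and $R_N/R_E\to\kappa(\xi)$ for these distributions. If $\lambda^0$ is the mean of $P$, then $D_E=D_N=1$ and $R_E=R_N$. ∎

**Proof of Corollary 8.** The first claim is part of (9). Let $\bar F$ be the post-treatment mean of the factors. Let $v_j$ be the post-treatment mean of the errors of unit $j$ minus their pre-treatment mean. Then

$$
\widehat\delta_1-\bar\delta_1=\bar F^\top(\lambda_1-\Lambda^\top\widehat\omega)+v_1-\sum_j\widehat\omega_jv_j .
$$

By (9) and the boundedness of $\bar F$, the first term is $o_p\{(N^{-1}+J^{-1})^{1/2}\}$. This is negligible when $T_1$ is bounded.

Gaussian time averages are independent of the demeaned errors, so the $v_j$ are independent of $\widehat S$. Given $\widehat S$, the remaining terms are exactly normal, with mean zero and variance $\sigma^2(N^{-1}+|\widehat S|^{-1})(T_0^{-1}+T_1^{-1})$. ∎
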